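# The exact asymptotic bit rate for matching centralized learning under cancelling Gaussian gradient noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed decentralized strategies can attain the steady-state mean-square-deviation (MSD) of centralized learning with finitely many bits per iteration. We determine the smallest sufficient number, to first order, in a Gaussian model with correlated agents. The $K$ agents share a quadratic cost with Hessian $H$, whose minimizer drifts so that centralized stochastic gradient descent is the optimal tracker. Their gradient noises are equicorrelated. The average noise has a covariance $R_s$ that commutes with $H$ and is roughly $\Lambda$ times smaller than under independence. For fixed dimension, small step-size $\mu$, and $\kappa=\min\{K,\Lambda\}\to\infty$, coming within a factor $1+\varepsilon$ of the centralized MSD requires**

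$$(1+o(1))\;\frac{\mu\,(\operatorname{Tr}R_s^{1/2})^2}{4\varepsilon\operatorname{Tr}(H^{-1}R_s)}\;\log_2\kappa$$

**bits per agent and iteration. The lower bound covers all causal interactive algorithms. It is attained on every connected graph when $\Lambda\ge K$, and otherwise on graphs of diameter $\kappa^{o(1)}$. The proof rests on a structural theorem: over a fixed horizon, arbitrary protocols become equivalent to schedules of exact linear measurements of the aggregate, at $\frac12\log_2\kappa$ bits per agent and measurement. For isotropic problems, we also give an explicit lower bound, valid in every dimension, with half the leading constant.**

***Index Terms*—Decentralized learning, communication-efficient learning, correlated gradient noise, interactive protocols, steady-state performance.**

## I. Introduction

Networks that learn from streaming data must keep communicating for as long as their objective keeps changing. Two families of methods reduce this burden: i) *skipping communication rounds*, and ii) *compressing messages* by quantization or sparsification. The literature on compressed decentralized learning has shown that particular designs lose little accuracy [1]–[5]. In particular, Nassif *et al.* [1] report that differential quantization with error feedback attains the centralized steady-state MSD for small step-sizes. The corresponding bit rate remains bounded [2].

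These results give sufficient rates. They do not identify the smallest rate, its dependence on the data and the network size, or the form of an optimal algorithm.

The answers depend on how the gradient noises are related across agents. The MSD expression in [1] involves the sum of the individual noise covariances, which is the covariance of the total noise when the agents are uncorrelated. Local fluctuations may instead cancel in the aggregate. This happens when a common batch is divided at random among workers, or when agents add zero-sum privacy masks in the spirit of [6]. A centralized learner benefits from the cancellation at no cost, whereas each compressor faces the full local fluctuation.

In this work, we answer the three questions for a quadratic Gaussian model of fixed dimension, in the regime of many agents and strong cancellation.

- Theorem 1 characterizes the error covariances that causal interactive protocols can achieve over a fixed horizon. Asymptotically, they are those achieved by computing selected linear functionals of the aggregate exactly.
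- Theorem 2 solves the resulting scheduling problem and gives the minimum steady-state rate, including its constant. An optimal strategy sends each eigen-direction of the noise rarely and at high precision, with a frequency proportional to its standard deviation.
- Theorem 3 gives a nonasymptotic lower bound for isotropic problems.

Earlier converse results address different models. Rate-limited tracking is studied for one encoder in [7], and for noninteracting observers with independent noises in [8]. One-shot averaging of independent Gaussian sources is studied in [9], [10]. Computing a sum modulo a range adapted to the sum goes back to Körner and Marton [11] and to the lattice scheme of [12], and is used in secure aggregation [13]. Our algorithm uses the same idea. Wagner [14] bounds the gap of the lattice scheme for two noninteracting encoders. Viola [15] proves bounds of order $K\log K$ for testing modular sums.

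Reductions of general algorithms to linear sketches are known for turnstile streams and modular updates [16], [17]. Theorem 1 has a similar flavor, but it preserves causality and the leading constant under a given Gaussian law. Its proof borrows from Hochman [18] the idea of combining multiscale entropy with a central limit theorem. The proof of Theorem 3 adapts the Gaussian decoupling of Bauerschmidt and Bodineau [19].

Logarithms and entropies $\mathsf H(\cdot)$ are in base 2. A bar denotes an average over agents unless stated otherwise, and $P_V$ is the orthogonal projection onto a subspace $V$.

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** Consider $K\ge2$ agents on a connected undirected graph of diameter $D$. At iteration $i$, the cost of each agent is
$$J_{k,i}(w)=\tfrac12(w-w_i^o)^\top H(w-w_i^o),\qquad w\in\mathbb R^M .$$
Agent $k$ observes $y_{k,i}=Hw_i^o+s_{k,i}$ or, equivalently, the approximate gradient $\widehat{\nabla J}_{k,i}(w)=Hw-y_{k,i}$.

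**Assumption 1. (Gradient noise).** *For some $\Lambda\ge1$,*
$$s_{k,i}=\bar s_i+\sqrt{\Lambda K}\,(z_{k,i}-\bar z_i), \tag{1}$$
*where all the vectors $\bar s_i$ and $z_{k,i}$ are independent with law $\mathcal N(0,R_s)$.*

The agents' noises are independent when $\Lambda=1$. As $\Lambda$ grows, their pairwise correlation decreases toward $-1/(K-1)$.

**Assumption 2. (Cost and drift).** *The matrices $H$ and $R_s$ are positive definite and commute, and $0<\mu\|H\|<1$. Let $\Gamma=(I-\mu H)^{-1}R_s$. The minimizer is a random walk, independent of the noise, with $w_0^o\sim\mathcal N(0,\mu H^{-1}R_s)$ and independent $\mathcal N(0,\mu^2\Gamma)$ increments.*

We work in a common eigenbasis and denote the eigenvalues of $H,R_s,\Gamma$ by $h_m,r_m,\gamma_m$. The centralized benchmark of [1] is
$$w_i^{\rm c}=w_{i-1}^{\rm c}-\frac\mu K\sum_{k=1}^K\widehat{\nabla J}_{k,i}(w_{i-1}^{\rm c})=w_{i-1}^{\rm c}+\mu\bar\xi_i, \tag{2}$$
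where $w_0^{\rm c}=0$ and $\bar\xi_i=\bar y_i-Hw_{i-1}^{\rm c}$.

Assumption 2 makes (2) the optimal estimator. Indeed, the differences $y_{k,i}-\bar y_i$ are independent of the processes $w^o$ and $\bar y$. In the Kalman filter for $\bar y$, an error covariance $\mu H^{-1}R_s$ leads to prediction covariance $\mu H^{-1}\Gamma$, innovation covariance $\Gamma$, gain $\mu I$, and again error covariance $\mu H^{-1}R_s$.

Thus $w_i^{\rm c}$ is the conditional mean of $w_i^o$ given all data up to time $i$. Each $\bar\xi_i$ has law $\mathcal N(0,\Gamma)$ and is independent of all earlier data. For any causal estimates $w_{k,i}$, orthogonality gives
$$\mathrm{MSD}\triangleq\limsup_{n\to\infty}\frac1{nK}\sum_{i\le n}\sum_k\mathbb E\|w_i^o-w_{k,i}\|^2=\mathrm{MSD}^{\rm c}+\limsup_{n\to\infty}\frac1n\sum_{i\le n}e_i, \tag{3}$$
where
$$\mathrm{MSD}^{\rm c}=\mu\operatorname{Tr}(H^{-1}R_s),\qquad e_i=\frac1K\sum_k\mathbb E\|w_{k,i}-w_i^{\rm c}\|^2 .$$

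**Communication:** In each iteration, the agents broadcast finitely many messages to their neighbors in a fixed order. Alphabets are countable and may contain a silence symbol. An agent's messages and estimates are arbitrary measurable functions of its data so far, the messages it has received, and a variable $U$. This variable is independent of the model and collects all algorithmic randomness. The rate is
$$R=\limsup_{n\to\infty}\frac1{nK}\,\mathsf H(\text{messages of iterations }1,\dots,n\mid U). \tag{4}$$
Let $R^\star(\varepsilon,\mu)$ be the infimum of $R$ subject to $\mathrm{MSD}\le(1+\varepsilon)\mathrm{MSD}^{\rm c}$.

Our lower bounds hold even if every agent hears every message. Our upper bounds use one hop per iteration and count the expected lengths of explicit prefix codes, which dominate (4). They are attained by Algorithm 1, in which $v(t)$ is the exponent of the largest power of 2 dividing $t$.

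---

**Algorithm 1: Scheduled aggregation**

**Input:** a rooted breadth-first spanning tree, periods $T_1,\dots,T_M$, precision $\theta\in(0,1]$, and $b=\lceil\log(128\sqrt K/\theta^2)\rceil$. All variables start at zero.

**Adapt:** at every iteration, set $\psi_{k,i}=\psi_{k,i-1}-\mu\widehat{\nabla J}_{k,i}(\psi_{k,i-1})$.

**for** each coordinate $m$ and each time $i=tT_m$, $t=1,2,\dots$ **do**

**Compress:** let $x_k(t)=[\psi_{k,i}]_m/K$, $u=\mu\sqrt{\gamma_mT_m}$, and $\Delta=\theta u/\sqrt K$. Round $x_k(t)/\Delta$ to an adjacent integer $n_k(t)$, without bias and with fresh randomness.

**Aggregate:** let $N_k(t)$ be the sum of $n_\ell(t)$ over the subtree of $k$, and let $N(t)$ be the total. Proceed from the leaves to the root in one of two modes, fixed in advance.

- *Differential mode:* agent $k$ sends $N_k(t)-N_k(t-1)$. The root obtains $\widehat N(t)=N(t)$.
- *Modular mode:* agent $k$ sends $N_k(t)$ modulo $2^{b+2v(t)}$. With $t'=t-2^{v(t)}$, the root forms $\widehat N(t)$ by adding to $\widehat N(t')$ the residue of $N(t)-N(t')$ of least magnitude.

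**Disseminate:** the root rounds $\Delta\widehat N(t)$ to the nearest multiple of $\theta u$ and sends the change in this multiple down the tree. Every agent adopts the result as coordinate $m$ of its estimate at time $tT_m+2D$.

---

In the modular mode, either $t'=0$ or $v(t')>v(t)$, so the root knows the required residue. The occasional longer messages keep overflow errors from accumulating.

## III. Rate and Mean-Square-Error Performance

### A. Equivalence with linear measurements

We first consider a problem with $L$ stages. Let $d=LM$, and let $\mathcal E_j\subset\mathbb R^d$ consist of the vectors supported on the first $j$ blocks of length $M$. Agent $k$ has the input
$$X_k=S/K+\sqrt{\Lambda/K}\,(Z_k-\bar Z), \tag{5}$$
where $S,Z_1,\dots,Z_K$ are independent $\mathcal N(0,I_d)$ vectors. Hence $\sum_kX_k=S$.

At stage $j$, agent $k$ knows $X_{k,\le j}=P_{\mathcal E_j}X_k$. The agents then communicate as in Sec. II, with all messages heard by everyone. Let $\Pi_j$ be the transcript through stage $j$. The normalized cost and the error covariances of the protocol are
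$$\rho=\frac{2\,\mathsf H(\Pi_L\mid U)}{K\log\kappa},\qquad C_j=\frac1K\sum_{\ell=1}^K\mathbb E\operatorname{Cov}(S_{\le j}\mid U,\Pi_j,X_{\ell,\le j}),$$
where $\kappa=\min\{K,\Lambda\}$ and $S_{\le j}=P_{\mathcal E_j}S$.

For comparison, a subspace $V\subset\mathbb R^d$ describes a causal schedule of $\dim V$ exact scalar measurements. By stage $j$, the schedule reveals the projection of $S$ onto $V_j=V\cap\mathcal E_j$. Its error covariance is $P_{\mathcal E_j}-P_{V_j}$.

**Theorem 1. (Protocols and linear measurements).** *Fix $L$, $M$, and $\eta>0$. There is a $\kappa_0$ such that the following statements hold for the inputs (5) whenever $\kappa\ge\kappa_0$.*

*(a) For every protocol, there is a random subspace $V$ such that*
$$\mathbb E\dim V\le(1+\eta)\rho+\eta,\qquad C_j\succeq P_{\mathcal E_j}-\mathbb EP_{V_j}-\eta I\quad\text{for all }j. \tag{6}$$

*(b) For every random subspace $V$, there is a protocol such that*
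$$\rho\le\mathbb E\dim V+\eta,\qquad C_j\preceq P_{\mathcal E_j}-\mathbb EP_{V_j}+\eta I\quad\text{for all }j.$$

*Proof.* See Appendix B for (a) and Appendix A for (b). □

A single random subspace controls all stages in (6). The equivalence therefore holds simultaneously for every causal linear function of $S$ and every quadratic error criterion.

### B. Minimum steady-state bit rate

**Theorem 2. (Rate needed to match centralized learning).** *Let Assumptions 1 and 2 hold. Fix $M,H,R_s$ and $\varepsilon>0$, and define*
$$c_\varepsilon=\frac{(\operatorname{Tr}R_s^{1/2})^2}{4\varepsilon\operatorname{Tr}(H^{-1}R_s)}.$$
*For every $\eta>0$, there are $\kappa_0$ and $\mu_0>0$ with the following property. For all $K,\Lambda$ with $\min\{K,\Lambda\}\ge\kappa_0$, and every connected graph on $K$ agents,*
$$R^\star(\varepsilon,\mu)\ge(1-\eta)\,\mu\,c_\varepsilon\log\min\{K,\Lambda\}\qquad\text{for all }\mu\le\mu_0, \tag{7}$$
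$$\limsup_{\mu\to0}\frac{R^\star(\varepsilon,\mu)}{\mu}\le(1+\eta)\,c_\varepsilon\log\min\{K,\Lambda(1+D)\}. \tag{8}$$
*Consequently, if $\Lambda\ge K$ or $D=\kappa^{o(1)}$, then letting first $\mu\to0$ and then $\kappa\to\infty$ gives*
$$R^\star(\varepsilon,\mu)=(1+o(1))\,\mu\,c_\varepsilon\log\kappa . \tag{9}$$

*Proof.* See Appendix C for (7) and Appendix A for (8). □

Expression (9) is the product of two quantities. The network must compute $2\mu c_\varepsilon$ scalar sums per iteration, a number set by the learning problem. Each sum costs $\frac12\log\kappa$ bits per agent, a number set by the cancellation and the network size. The second factor saturates at $\Lambda\approx K$, because modular aggregation is insensitive to the size of the local fluctuations.

The threshold $\kappa_0$ depends on the dimension. The next bound has no such restriction.

**Theorem 3. (Nonasymptotic lower bound).** *Let Assumptions 1 and 2 hold with $H=I$ and $R_s=rI$. For every graph and all $K,M,\Lambda,\mu,\varepsilon$,*
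$$R^\star(\varepsilon,\mu)\ge\frac{\mu M(\log\kappa'-4)}{8\varepsilon+4\mu},\qquad\kappa'=\min\Big\{K,\frac{(1-\mu)\Lambda}{(1+2\varepsilon+\mu)^2}\Big\}. \tag{10}$$

*Proof.* See Appendix D. □

## IV. Illustrations and Scope

**Isotropic noise:** If $H=I$ and $R_s=rI$, then $c_\varepsilon=M/(4\varepsilon)$. Algorithm 1 synchronizes about every $2\varepsilon/\mu$ iterations. The leading term of (10) is half that of (9).

**Noise proportional to the Hessian:** If $R_s\propto H$, as for the gradient noise of linear regression at its minimizer, then $c_\varepsilon=(\operatorname{Tr}H^{1/2})^2/(4\varepsilon M)$. The rate is then governed by the square roots of the Hessian eigenvalues and does not depend on the noise power.

**Worst-case heterogeneity:** Replace the differences $y_{k,i}-\bar y_i$ by arbitrary zero-sum processes independent of $(w^o,\bar s)$. These can represent masks, or local minimizers that differ and drift apart. The analysis of the modular mode in Appendix A is unchanged, so (8) holds with $\log K$ on the right. By (7) with $\Lambda=K$, the worst-case rate over such heterogeneity is $(1+o(1))\mu c_\varepsilon\log K$ on every connected graph, as $\mu\to0$ and then $K\to\infty$.

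**Scope:** The results concern time-averaged rates and errors for a common quadratic cost. We do not determine the exact constant when $\Lambda$ stays bounded, when $M$ grows with $\kappa$, or when the diameter separates (7) from (8).

## Appendix A. Achievability

**Lemma 1.** *Apply the last three steps of Algorithm 1 to sequences with $x_k(0)=0$ whose sum has independent $\mathcal N(0,u^2)$ increments. In both modes, the disseminated value estimates $\sum_kx_k(t)$ with root-mean-square (rms) error at most $2\theta u$.*

*The modular mode uses at most $\frac12\log K+O(\log(2/\theta))$ bits per agent and value of $t$, on average. If the sum over any $p$ agents has increments with second moment at most $2\Lambda pu^2/K$, the differential mode uses at most $\frac12\log(\Lambda(1+D))+O(\log(2/\theta))$. The implied constants are absolute, and both bounds also hold for $t=1$ alone.*

*Proof.* Given the data, the rounding errors are independent and centered. Hence $\Delta N(t)$ has rms error at most $\Delta\sqrt K/2=\theta u/2$.

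Consider the modular mode, with $v=v(t)$, $Y=N(t)-N(t')$, and decoded residue $\widehat Y$. We have $\widehat Y=Y$ unless $|Y|\ge2^{b+2v-1}$, and always $|\widehat Y|\le|Y|$. Therefore
$$|\widehat Y-Y|\le4Y^2/2^{b+2v}.$$
The variable $Y$ is the sum of a Gaussian with variance $2^vK/\theta^2$ and two sums of rounding errors, each with fourth moment at most $3K^2$. Minkowski's inequality gives $(\mathbb EY^4)^{1/2}\le16\cdot2^vK/\theta^2$.

The chain $t,t',t'',\dots,0$ uses each value of $v$ at most once. The rms value of $\widehat N(t)-N(t)$ is thus at most
$$\sum_{v\ge0}\frac{64K}{\theta^22^{b+v}}\le\sqrt K .$$
This contributes $\theta u$ to the error. The final rounding adds at most $\theta u/2$.

An integer with second moment at most $q$ has a prefix code of expected length at most $\frac12\log(1+q)+O(1)$. It suffices to send the sign, the lowest $\lceil\frac12\log(1+q)\rceil$ bits, and the remaining quotient in unary. The integer sent down the tree has rms value at most $1/\theta+4$, so it costs $O(\log(2/\theta))$ bits.

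In the modular mode, the upward messages average $b+2$ bits, since $v(t)$ averages to 1. In the differential mode, an agent whose subtree has size $p_k$ sends an integer with second moment at most $3\Lambda p_k/\theta^2$. Since $\sum_kp_k\le K(1+D)$, Jensen's inequality completes the proof. □

*Proof of (8).* By linearity, $\bar\psi_i=w_i^{\rm c}$, which verifies the first hypothesis of Lemma 1.

The sum of $x_k$ over $p$ agents has two independent parts. The first is $(p/K)[w^{\rm c}]_m$. The second is the response of recursion (2) to white noise of variance at most $\Lambda pr_m/K$. The response of (2) to $\bar s$ is an independent additive component of $w^{\rm c}$, so its increment over one period has variance at most $u^2$. The increments of the partial sum therefore have variance at most
$$(p/K)^2u^2+\Lambda pu^2/K\le2\Lambda pu^2/K,$$
which is the second hypothesis.

Innovations after time $tT_m$ are independent of the error made in aggregating at that time. The excess in (3) is consequently at most
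$$\sum_m\mu^2\gamma_m\big(T_m/2+2D+4\theta^2T_m\big).$$
Choose $T_m=\lfloor\tau/(\mu\sqrt{r_m})\rfloor$ with
$$0<\tau<\frac{2\varepsilon\operatorname{Tr}(H^{-1}R_s)}{(1+8\theta^2)\operatorname{Tr}R_s^{1/2}}.$$
For small $\mu$, the excess is then below $\varepsilon\,\mathrm{MSD}^{\rm c}$. With the cheaper mode,
$$\limsup_{\mu\to0}\frac R\mu\le\frac{\operatorname{Tr}R_s^{1/2}}{\tau}\Big[\tfrac12\log\min\{K,\Lambda(1+D)\}+O(\log(2/\theta))\Big].$$
Take $\theta$ small, $\tau$ near its upper limit, and then $\kappa_0$ large. □

*Proof of Theorem 1(b).* Draw $V$ from $U$ and choose an orthonormal basis adapted to $V_1\subset\dots\subset V_L$. At stage $j$, for each new basis vector $f$, apply Lemma 1 on a star with $t=u=1$ and $x_k(1)=f^\top X_k$. Both hypotheses follow from (5).

Each functional costs at most $\frac12\log\kappa+O(\log(2/\theta))$ bits per agent. The agents recover $P_{V_j}S$ with rms error at most $2\theta\sqrt d$. Take $\theta$ small and then $\kappa$ large. □

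## Appendix B. Proof of Theorem 1(a)

Inverting the covariance of (5) shows that the inputs have density proportional to
$$\exp\Big(-\frac\alpha2\sum_k\|x_k\|^2-\frac\lambda2\Big\|\sum_kx_k\Big\|^2\Big),\qquad\alpha=\frac K\Lambda,\quad\lambda=1-\frac1\Lambda. \tag{11}$$
The first $j$ blocks have a density of the same form.

We use two standard facts about protocols. First, given $U$, the set of inputs producing a given value of $\Pi_j$ is a product set in $X_{1,\le j},\dots,X_{K,\le j}$. This is because each message constrains only the input of its sender.

Second, if $X_{-k}$ denotes all inputs except $X_k$, then
$$\sum_k\mathsf H(\Pi_L\mid X_{-k},U)\le\mathsf H(\Pi_L\mid U). \tag{12}$$
To see this, expand the $k$-th term by the chain rule. Messages of other agents contribute zero. Dropping $X_{-k}$ from the conditioning can only increase the remaining terms.

The next lemma shows that many small residual uncertainties add up, despite the coupling in (11).

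**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have joint law proportional to*
$$\exp\Big(-\frac\lambda2\Big\|c+\sum_kx_k\Big\|^2\Big)\prod_k\nu_k(dx_k),$$
*where $c\in\mathbb R^d$ and $\lambda\in[\frac12,1]$. Suppose each probability measure $\nu_k$ is supported in a cube of side $a\le1$, and $na^2\le A+1$. With $\Sigma=\sum_k\operatorname{Cov}(x_k)$,*
$$\operatorname{Cov}\Big(\sum_kx_k\Big)=\Sigma(I+\lambda\Sigma)^{-1}+O(a),$$
*where the implied constant depends only on $d$ and $A$.*

*Proof.* Let $\nu_k^\vartheta$ be the probability measure proportional to $e^{-\lambda\vartheta^\top x}\nu_k(dx)$. The function
$$\frac\lambda2\|\vartheta\|^2-\lambda\vartheta^\top c+\sum_k\ln\int e^{-\lambda\vartheta^\top x}\nu_k(dx)$$
is coercive. At a minimizer, $\vartheta=c+\sum_k\int x\,d\nu_k^\vartheta$.

Put $Y=c+\sum_kx_k-\vartheta$. Expanding the square shows that the given law is $\mathbb P_0=\prod_k\nu_k^\vartheta$ reweighted by $\phi(Y)=e^{-\lambda\|Y\|^2/2}$.

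Under $\mathbb P_0$, the vector $Y$ is a sum of independent centered vectors of norm at most $a\sqrt d$. Its covariance $\Sigma_0$ has trace at most $d(A+1)$. By Jensen's inequality, $\mathbb E_0\phi(Y)\ge e^{-d(A+1)/2}$. The same bound holds when $Y$ is replaced by a $\mathcal N(0,\Sigma_0)$ vector.

The functions $\phi(y)$, $y\phi(y)$, and $yy^\top\phi(y)$ have bounded third derivatives. Replace the summands of $Y$, one at a time, by Gaussians with the same covariances. Taylor's formula shows that the expectations of these functions change by $O(na^3)=O(a)$. Reweighting $\mathcal N(0,\Sigma_0)$ by $\phi$ gives the covariance $\Sigma_0(I+\lambda\Sigma_0)^{-1}$. This proves the claim with $\Sigma_0$ in place of $\Sigma$.

Finally, $\phi$ is 1-Lipschitz. The marginal law of $x_k$ therefore has density $\mathbb E_0[\phi(Y)\mid x_k]/\mathbb E_0\phi(Y)=1+O(a)$ with respect to $\nu_k^\vartheta$. The two covariances of $x_k$ differ by $O(a^3)$, so $\Sigma=\Sigma_0+O(a)$. The map $\Sigma\mapsto\Sigma(I+\lambda\Sigma)^{-1}$ is Lipschitz on positive semidefinite matrices, and the lemma follows. □

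We prove (6) with $4\eta$ in place of $\eta$, for $\eta<1$. We will choose, in this order, an integer $\beta\ge2$, a large $A$, a small $a_*\le1$, and $\kappa_0$. They depend only on $L,M,\eta$.

**Step 1: Conditioning at a random scale.** Given $X_{-k}$, the vector $X_k$ is Gaussian with covariance $\sigma_0^2I$, where $\sigma_0^2=1/(\alpha+\lambda)\ge\kappa/(2K)$. Set
$$a_r=\min\{a_*,\sigma_0\}\,\beta^{-r},$$
and let $r_0$ be the largest integer with $A/a_{r_0}^2\le K-1$. Maximality gives
$$2r_0\log\beta\ge\log\kappa-O(1), \tag{13}$$
with a constant depending only on $\beta,A,a_*$. In particular, $r_0\ge1$ for large $\kappa$.

Let $Q_r(x)$ identify the cube of the grid $a_r\mathbb Z^d$ that contains $x$. These partitions are nested.

Independently of everything else, draw a uniform agent $\ell$ and a uniform $r\in\{0,\dots,r_0-1\}$. Then draw a uniform set $B$ of $n=\lceil A/a_r^2\rceil$ agents other than $\ell$. Define the increasing $\sigma$-fields
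$$\mathcal G_j=\sigma\big(\ell,r,B,U,\Pi_j,\ (X_{k,\le j})_{k\notin B},\ (Q_r(X_{k,\le j}))_{k\in B}\big)$$
and the matrices $\Sigma_j=\sum_{k\in B}\operatorname{Cov}(X_{k,\le j}\mid\mathcal G_j)$. Since $\mathcal G_j$ contains the information of agent $\ell$,
$$C_j\succeq\mathbb E\operatorname{Cov}(S_{\le j}\mid\mathcal G_j). \tag{14}$$

By (11) and the product-set property, Lemma 2 applies in $\mathcal E_j$ to the conditional law of $(X_{k,\le j})_{k\in B}$. Choose $a_*$ so that its error is at most $\eta$ in operator norm.

Let $\mathcal L_j\subset\mathcal E_j$ be spanned by the eigenvectors of $\Sigma_j$ in $\mathcal E_j$ with eigenvalue at most $1/\eta$. Since $x/(1+\lambda x)\ge1-\eta$ for $x\ge1/\eta$,
$$\operatorname{Cov}(S_{\le j}\mid\mathcal G_j)\succeq P_{\mathcal E_j}-P_{\mathcal L_j}-2\eta I. \tag{15}$$

**Step 2: Each resolved direction costs bits.** Let $\mathcal L$ be spanned by the eigenvectors of $\Sigma_L$ with eigenvalue at most $A/\beta^2$.

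An integer vector with covariance $C$ has entropy at most $\frac12\log\det(2\pi e(C+I/12))$. This follows by adding a uniform vector on the unit cube and applying the Gaussian maximum-entropy bound. Apply it to $\lfloor\beta X_k/a_r\rfloor$, whose conditional covariance is at most
$$2(\beta/a_r)^2\operatorname{Cov}(X_k\mid\mathcal G_L)+(d/2)I .$$
By concavity of $\log\det$, the average over $k\in B$ of the entropy of $Q_{r+1}(X_k)$, under the conditional law given $\mathcal G_L$, is at most
$$\frac12\log\det\Big(2\pi e\Big(\frac{2\beta^2\Sigma_L}{na_r^2}+dI\Big)\Big)\le(d-\dim\mathcal L)\log\beta+c_d, \tag{16}$$
where $c_d=\frac d2\log(6\pi ed)$. Here we used that the eigenvalues of $\Sigma_L/(na_r^2)$ are at most $\beta^{-2}$ on $\mathcal L$ and at most $d$ elsewhere.

For fixed $(\ell,r,B)$, further conditioning shows that the expected entropy for agent $k\in B$ is at least
$$g_{k,r}=\mathsf H(Q_{r+1}(X_k)\mid Q_r(X_k),X_{-k},\Pi_L,U).$$
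These quantities telescope, and
$$\sum_{r<r_0}g_{k,r}\ge\mathsf H(Q_{r_0}(X_k)\mid X_{-k})-\mathsf H(Q_0(X_k)\mid X_{-k})-\mathsf H(\Pi_L\mid X_{-k},U).$$
The first term on the right is at least $\frac d2\log(2\pi e\sigma_0^2/a_{r_0}^2)$, by comparison with differential entropy. The second entropy is at most $\frac d2\log(6\pi e\sigma_0^2/a_0^2)$, by the integer bound applied to each coordinate and $a_0\le\sigma_0$. Their difference is at least $dr_0\log\beta-d$.

A uniform member of $B$ is a uniform agent, independent of $r$. Averaging and using (12) and (16), we obtain
$$\mathbb E\dim\mathcal L\le\frac{\mathsf H(\Pi_L\mid U)/K+d}{r_0\log\beta}+\frac{c_d}{\log\beta}.$$
Choose $\beta$ with $c_d\le\eta\log\beta$. By (13), for large $\kappa$,
$$\mathbb E\dim\mathcal L\le(1+\eta)\rho+2\eta. \tag{17}$$

**Step 3: One subspace serves all stages.** The subspace $\mathcal L_j$ is $\mathcal G_j$-measurable and lies in $\mathcal E_j$. The law of total variance gives
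$$\mathbb E\operatorname{Tr}(P_{\mathcal L_j}\Sigma_L)\le\mathbb E\operatorname{Tr}(P_{\mathcal L_j}\Sigma_j)\le d/\eta .$$
Moreover, $\Sigma_L\succeq(A/\beta^2)(I-P_{\mathcal L})$. Hence the defect $F=\sum_j\|(I-P_{\mathcal L})P_{\mathcal L_j}\|_{\rm F}^2$ satisfies
$$\mathbb EF\le\frac{Ld\beta^2}{\eta A}. \tag{18}$$

Consider all tuples of subspaces $(\mathcal L_1,\dots,\mathcal L_L,\mathcal L)$ with $\mathcal L_j\subset\mathcal E_j$. They form a compact space under the largest operator-norm distance between corresponding projections. The defect is continuous, and it vanishes exactly when every $\mathcal L_j\subset\mathcal L$.

Fix a finite $\eta/2$-net of this zero set. By compactness, there is a $\zeta>0$, depending only on $L,M,\eta$, such that every tuple with $F\le\zeta$ is within $\eta$ of the net.

If $F\le\zeta$, let $(\mathcal L_1',\dots,\mathcal L_L',V)$ be the first such net point. Then $\dim V=\dim\mathcal L$, because $\eta<1$, and $\mathcal L_j'\subset V_j$. If $F>\zeta$, let $V=\mathbb R^d$. In both cases,
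$$P_{V_j}\succeq P_{\mathcal L_j}-\eta I .$$
Together with (14) and (15), this proves the covariance bound in (6).

By (18) and Markov's inequality, $A$ can be chosen so that $d\,\mathbb P(F>\zeta)\le\eta$. The dimension bound then follows from (17). □

## Appendix C. Proof of the Lower Bound (7)

We first bound the performance of any schedule of exact measurements. Write $S^1,\dots,S^L$ for the blocks of $S$.

**Lemma 3.** *Let $W\succ0$, and fix a subspace $V$. Let $\Omega_j$ be the conditional covariance of $W^{1/2}(S^1+\dots+S^j)$ given $P_{V_j}S$. For every $\tau>0$,*
$$\frac{\dim V+M}{L}\ge\frac{2\operatorname{Tr}W^{1/2}}\tau-\frac2{\tau^2}\Big(\frac1L\sum_{j=1}^L\operatorname{Tr}\Omega_j+\operatorname{Tr}W\Big). \tag{19}$$

*Proof.* Put $\Omega_0=0$ and $V_0=\{0\}$, and define
$$Y_j=W^{-1/4}\Omega_jW^{-1/4}/\tau,\qquad E=W^{1/2}/\tau,\qquad\Phi(Y)=\operatorname{Tr}f(Y),$$
where $f(x)=1-(1-x)_+^2$. On $[0,\infty)$, the function $f$ is concave and nondecreasing, with values in $[0,1]$.

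Let $n_j=\dim V_j-\dim V_{j-1}$. Gaussian conditioning shows that $Y_{j-1}+E-Y_j$ is positive semidefinite with rank at most $n_j$. Eigenvalue interlacing therefore gives
$$\Phi(Y_j)\ge\Phi(Y_{j-1}+E)-n_j .$$
Since $\Phi$ is concave and $f'(x)\ge2(1-x)$,
$$\Phi(Y_{j-1}+E)-\Phi(Y_{j-1})\ge2\operatorname{Tr}\big((I-Y_{j-1}-E)E\big)=\frac{2\operatorname{Tr}W^{1/2}}\tau-\frac{2\operatorname{Tr}(\Omega_{j-1}+W)}{\tau^2}.$$
Sum over $j$, and use $\Phi(Y_0)=0$ and $\Phi(Y_L)\le M$. □

**Reduction to a window.** Fix an algorithm with finite rate $R$ and $\mathrm{MSD}\le(1+\varepsilon)\mathrm{MSD}^{\rm c}$. Divide the $Lg$ iterations after a time $i_0$ into $L$ slots of length $g$. Within this window, define
$$\xi_{k,i}=y_{k,i}-H\varphi_{k,i-1},\qquad\varphi_{k,i}=\varphi_{k,i-1}+\mu\xi_{k,i},\qquad\varphi_{k,i_0}=w_{i_0}^{\rm c}.$$
Given all data through time $i_0$, the sequences $\xi_k$ and $y_k$ determine each other causally. The average of the $\xi_{k,i}$ is the centralized innovation $\bar\xi_i$.

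In coordinate $m$, as vectors indexed by the window,
$$s_k-\bar s=\mathcal A_m(\xi_k-\bar\xi),$$
where $\mathcal A_m$ is lower triangular, with ones on the diagonal and $\mu h_m$ in every entry below it. Thus $\|\mathcal A_m\|\le1+\mu Lg\|H\|$. The covariance of $\mathcal A_m^{-1}z_k$ consequently dominates $\chi\gamma_mI$ whenever
$$0<\chi\le\frac{1-\mu\|H\|}{(1+\mu Lg\|H\|)^2}. \tag{20}$$

After enlarging the probability space, we can split these Gaussian vectors as $\sqrt\chi\,z_k'+z_k''$. Here the $z_{k,i}'$ are independent $\mathcal N(0,\Gamma)$ vectors, and the $z_k''$ are independent of them.

Give every agent $U$, all data through time $i_0$, and all the $z_k''$. The remaining observations of agent $k$ are equivalent to
$$\xi_{k,i}'=\bar\xi_i+\sqrt{\chi\Lambda K}\,(z_{k,i}'-\bar z_i').$$
Also reveal the differences between each $\xi_{k,i}'$ and its time average over its slot. These differences are independent of all slot sums. Call the revealed information $U'$, and set
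$$X_k^j=\frac{\Gamma^{-1/2}}{K\sqrt g}\sum_{i\in\text{slot }j}\xi_{k,i}' .$$

The vectors $X_k$ have law (5) with $\chi\Lambda$ in place of $\Lambda$, and they are independent of $U'$. The data of agent $k$ through slot $j$ are a function of $(U',X_{k,\le j})$. The algorithm thus induces an $L$-stage protocol with randomness $U'$. Moreover,
$$w_{i_0+jg}^{\rm c}=w_{i_0}^{\rm c}+W^{1/2}(S^1+\dots+S^j),\qquad W=\mu^2g\Gamma. \tag{21}$$

The variable $U'$ determines all earlier messages. Hence $\mathsf H(\Pi_L\mid U')$ is at most the entropy of the window's messages given $U$ and the earlier messages. By the chain rule and (4), its long-run average over $i_0$ is at most $LgKR$. By (3), the long-run average of $e_{i_0+jg}$ is at most $\varepsilon\,\mathrm{MSD}^{\rm c}$ for each $j$.

**Conclusion.** Fix a small $\sigma>0$. Let $\mu\le\mu_0=\min\{\sigma,1/(2\|H\|)\}$ and $g=\lceil\sigma/\mu\rceil$. Then
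$$\sigma\le\mu g\le2\sigma,\qquad R_s\preceq\Gamma\preceq2R_s,$$
and (20) holds with the constant $\chi=\frac12(1+2L\sigma\|H\|)^{-2}$.

Apply Theorem 1(a) with tolerance $\eta'\le1/L$, which is possible once $\chi\kappa$ is large. By (6) and (21),
$$e_{i_0+jg}\ge\mathbb E\operatorname{Tr}\Omega_j-\eta'j\operatorname{Tr}W\ge\mathbb E\operatorname{Tr}\Omega_j-\operatorname{Tr}W .$$
Take expectations in (19), average over $i_0$, and optimize $\tau$. This gives
$$\frac{2(1+\eta')gR}{\log(\chi\kappa)}+\frac{M+1}L\ge\frac{(\operatorname{Tr}W^{1/2})^2}{2(\varepsilon\,\mathrm{MSD}^{\rm c}+2\operatorname{Tr}W)}.$$
Dividing by $2\mu g$ yields
$$\frac{(1+\eta')R}{\mu\log(\chi\kappa)}\ge\frac{(\operatorname{Tr}R_s^{1/2})^2}{4\big(\varepsilon\operatorname{Tr}(H^{-1}R_s)+8\sigma\operatorname{Tr}R_s\big)}-\frac{M+1}{2L\sigma}.$$
Choose $\sigma$ small, then $L$ large, then $\eta'$ small, and finally $\kappa_0$ large. None of these choices depends on $\mu$, $K$, $\Lambda$, the graph, or the algorithm. This proves (7). □

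## Appendix D. Proof of Theorem 3

Consider (5) with $L=1$ and $\Lambda>1$. Write $\operatorname{Tr}C_1=\delta M$ and $p_0=\alpha+\lambda\in[1,K]$.

For $p\ge p_0$, let $m_k(p)$ be the minimum mean-square error (MMSE) of $X_k$ given $U$, $\Pi_1$, $X_{-k}$, and an observation of $\sqrt{p-p_0}\,X_k$ in independent standard Gaussian noise. Without the transcript, this error would be $M/p$. The average $\bar m(p)$ is therefore at most $M/p$, and it is nonincreasing in $p$.

Fix an agent $\ell$ and a set $B$ of $n$ other agents. Reveal the inputs outside $B$. For $k\in B$, let $Y_k$ be $X_k$ plus independent $\mathcal N(0,I/(\lambda n))$ noise, and reveal the differences between the $Y_k$ and their average over $B$. The quadratic part of the resulting log-likelihood is
$$-\frac{\lambda n}2\sum_{k\in B}\|x_k\|^2+\frac\lambda2\Big\|\sum_{k\in B}x_k\Big\|^2 .$$

This cancels the cross terms in (11). By the product-set property, the inputs in $B$ are now conditionally independent. The error of agent $\ell$ is thus at least the sum of their MMSEs.

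Revealing $X_{-k}$ can only reduce the $k$-th of these MMSEs. It also turns the revealed differences into a Gaussian observation of $X_k$ with precision $\lambda(n-1)$. Averaging over $\ell$ and $B$ gives
$$n\,\bar m(\alpha+\lambda n)\le\delta M,\qquad1\le n\le K-1 .$$
For $p\in[p_0,K]$, take $n=\min\{K-1,\lfloor(p-\alpha)/\lambda\rfloor\}$. Then $n\ge p-p_0$, so $(p-p_0)\bar m(p)\le\delta M$. It follows that
$$p\,\bar m(p)\le M(\delta+p_0/p). \tag{22}$$

The I-MMSE identity [20] states that the derivative of the mutual information of a Gaussian channel with respect to its signal-to-noise ratio is half the MMSE, in nats. Applying it with and without conditioning on $\Pi_1$ gives
$$\mathsf H(\Pi_1\mid X_{-k},U)\ge\frac{\log e}2\int_{p_0}^K\Big(\frac Mp-m_k(p)\Big)dp .$$
Together with (12) and (22), this yields
$$\mathsf H(\Pi_1\mid U)\ge\frac{KM}2\Big[(1-\delta)\log\frac K{p_0}-\log e\Big],\qquad\frac K{p_0}\ge\frac{\min\{K,\Lambda\}}2. \tag{23}$$

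We may assume $\kappa'>16$, since (10) is otherwise trivial. Use the window reduction of Appendix C with
$$L=1,\qquad g=\lceil2\varepsilon/\mu\rceil,\qquad\chi=\frac{1-\mu}{(1+2\varepsilon+\mu)^2}.$$
By (3) and (21), the long-run average of $\delta$ is at most $\varepsilon/(\mu g)\le\frac12$. Averaging (23), with $\chi\Lambda$ in place of $\Lambda$, gives $gR\ge\frac M4(\log\kappa'-4)$. Since $\mu g\le2\varepsilon+\mu$, inequality (10) follows. □
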